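# The Scale-Free Newsvendor: Optimal Relative Guarantees with Many Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A newsvendor without features can come within a factor $1+\varepsilon$ of the optimal cost using a sample whose size does not depend on the demand distribution. We determine what becomes of this guarantee when the benchmark is the best linear function of $p$ features. It cannot hold in every period, so we let the decision maker defer in a fraction $\eta$ of the periods, chosen before demand is seen. We show that on the order of $\kappa p/(\eta(\eta+\varepsilon))$ observations are necessary and sufficient for expected cost within a factor $1+\varepsilon$, where $\kappa$ is the ratio of the larger unit cost to the smaller. The bound has no logarithmic factor and needs no condition on the support, tails or conditioning of the data. It therefore applies when $p$ is proportional to the sample size. The upper bound comes from a centroid algorithm that satisfies a multiplicative leave-one-out inequality on every data set. The method extends to multi-item problems, two-stage stochastic programs and arbitrary demand sequences.

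*Key words:* newsvendor, feature data, relative regret, algorithmic stability, quantile regression, log-concave measures

## 1. Introduction

Levi et al. (2007) showed that the sample quantile solves the newsvendor problem to within a factor $1+\varepsilon$, with a sample size that is the same for every demand distribution with finite mean. The decision maker needs to know nothing about the scale or the tails of demand. Levi et al. (2015) and Cheung and Simchi-Levi (2019) identified the optimal order of this sample size, and Besbes and Mouchtaki (2023) computed the worst-case expected relative regret exactly.

Rudin and Vahn (2015), later published as Ban and Rudin (2019), set out to carry this theory over to $n$ observations of $p$ features, including the regime in which $p$ is comparable to $n$. Their bounds are additive and grow with an upper limit $\bar D$ on demand. For the unregularized linear program (LP), they vanish only when $p=o(\sqrt n)$, and they rest on a stability property that the LP does not have (see Appendix B). Later work gives consistency or additive bounds under conditions on support, tails or smoothness [Bertsimas and Kallus (2020), Besbes et al. (2023), Zhang et al. (2024), Yuan and Wang (2026)].

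An additive error such as $\bar D\sqrt{p/n}$ says little when the optimal cost is far below $\bar D$, which is what happens when the features are useful. In this paper we obtain a relative guarantee and determine how much data it requires.

Two lines of work come closest. For squared loss, the leverage formula for leave-one-out residuals gives bounds that hold for every feature distribution [Forster and Warmuth (2002), Mourtada et al. (2021)]. The newsvendor cost has no such formula. For absolute loss, a factor $1+\varepsilon$ can be reached from about $\varepsilon^{-2}p\log p$ responses by Lewis-weight sampling [Cohen and Peng (2015), Chen and Dereziński (2021), Parulekar et al. (2021)]. There the analyst knows the whole feature population and chooses which responses to observe. A newsvendor can do neither, and the factor $\log p$ excludes the proportional regime.

Our algorithm combines several known ideas. It uses a tempered version of the asymmetric Laplace posterior of Yu and Moyeed (2001). Its in-sample accuracy is a scale-free form of the bound for Gibbs measures in Kalai and Vempala (2006). The option of declining to predict goes back to Chow (1970), and Neu and Zhivotovskiy (2020) tied the probability of declining to the disagreement among exponentially weighted experts. The new element is a stability inequality that holds for unbounded costs and involves no scale.

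### Summary of Contributions

In Sec. 2, we show that a policy with any finite relative guarantee must sometimes defer, and we introduce the centroid algorithm. Its output is a linear ordering rule together with a quadratic form that determines when to defer.

In Sec. 3, we state the one condition on the cost that the analysis uses. It covers multiple items, transshipment and two-stage purchasing. We also give a sequential version of the algorithm for features that include past demand.

In Sec. 4, we prove a multiplicative leave-one-out inequality for every data set, deduce the sample size $\kappa p/(\eta(\eta+\varepsilon))$, and match it with a lower bound for all policies. The case $\varepsilon=0$ is included. Thus the option to wait for demand in a fraction $O(\sqrt{\kappa p/n})$ of the periods is always worth as much as knowing the best linear rule. We also give bounds that compare policy and benchmark on the same periods, that remove deferrals, and that dispense with independence.

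## 2. Ordering with Features and Deferrals

### 2.1. The Feature-Based Newsvendor Problem

An order $q$ facing demand $d$ costs
$$C(q;d)=b(d-q)^+ + h(q-d)^+,$$
where $b,h>0$. Put $\kappa=(b\vee h)/(b\wedge h)$. The features $\mathbf x\in\mathbb R^p$ are seen before ordering, and an intercept, if wanted, is one of them. The history $S_n=\{(\mathbf x_i,d_i)\}_{i=1}^n$ and the next period $(\mathbf x,D)$ are independent draws from one unknown distribution. The benchmark is
$$R^*=\inf_{\theta\in\mathbb R^p}R(\theta),\qquad R(\theta)=\mathbb E\,C(\mathbf x^\top\theta;D).$$
We do not assume that a linear model is correct. For nonnegative demand, a negative order can be raised to zero at no extra cost.

### 2.2. Relative Guarantees

A *policy*, possibly randomized, maps $(S_n,\mathbf x)$ to an order $\hat q$ and a number $\hat a\in[0,1]$. It commits to $\hat q$ with probability $\hat a$, and otherwise *defers*. A deferred period may be served after demand is known, for instance by on-call staff, in which case it has no mismatch cost. Other ways to account for deferrals appear in Theorem 4 and Corollary 1.

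**Definition 1.** A policy is *$(\varepsilon,\eta)$-accurate* if, for every distribution,
$$\mathbb E[\hat a\,C(\hat q;D)]\le(1+\varepsilon)R^*\qquad\text{and}\qquad\mathbb E[1-\hat a]\le\eta .$$
The expectations cover both the history and the next period.

**Proposition 1 (Deferrals are necessary).** *Let $p\le n+1$. If a policy is $(\varepsilon,\eta)$-accurate for some finite $\varepsilon$, then $\eta\ge p/(e(n+1))$. This remains true if demand is known to be an exact linear function of at most one feature.*

In particular, sparsity cannot remove the linear dependence on $p$.

### 2.3. The Centroid Algorithm

Fix a real number $k\ge2p$. Let $\mathcal V$ be the span of $\mathbf x_1,\dots,\mathbf x_n$, and let
$$F(\theta)=\sum_{i=1}^nC(\mathbf x_i^\top\theta;d_i),\qquad\theta\in\mathcal V.$$
Suppose first that $\min F>0$. Give $(\theta,\beta)\in\mathcal V\times(0,\infty)$ the probability density proportional to
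$$\beta^{k-1}e^{-\beta F(\theta)}. \tag{1}$$
Here $\beta$ is an inverse temperature that adapts to the scale of the data. With expectations taken under (1), set
$$\bar\theta=\frac{\mathbb E[\beta\theta]}{\mathbb E\beta},\qquad\sigma(\mathbf x)^2=(b\vee h)^2\,\mathbb E\big[\beta^2(\mathbf x^\top(\theta-\bar\theta))^2\big].$$

**Centroid Algorithm**
$$\hat q=\mathbf x^\top\bar\theta,\qquad\hat a=\big(1-24\sigma(\mathbf x)\big)^+\,\mathbb I(\mathbf x\in\mathcal V). \tag{NV-C}$$

If $\min F=0$, we apply the formulas to $F+\lambda$ and let $\lambda\downarrow0$. Lemma 2 shows that the limit exists.

The algorithm needs only the first two moments of $(\beta\theta,\beta)$. This vector is log-concave in at most $p+1$ dimensions, so standard samplers can estimate its moments [Lovász and Vempala (2007)]. Our theorems are stated for the exact moments.

## 3. Other Operational Models

We now let the order be a vector $q\in\mathbb R^m$ and the features a matrix $\mathbf X\in\mathbb R^{m\times p}$. A linear rule orders $\mathbf X\theta$, so coefficients may be shared across items.

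**Condition 1.** There are a norm $\|\cdot\|$ on $\mathbb R^m$ and a number $\kappa\ge1$ with the following property. For every $d$, the function $C(\cdot;d)$ is nonnegative, convex and 1-Lipschitz, and some $q_d$ satisfies
$$C(q_d;d)+\|q-q_d\|\le\kappa\,C(q;d)\quad\text{for all }q. \tag{2}$$

The newsvendor cost satisfies Condition 1 with $\|q\|=(b\vee h)|q|$ and $q_d=d$. In general, (NV-C) takes $\mathcal V$ to be the span of the rows of the past feature matrices, and it defers if some row of $\mathbf X$ lies outside $\mathcal V$. Otherwise it uses
$$\hat q=\mathbf X\bar\theta,\qquad\hat a=(1-24\sigma)^+,\qquad\sigma^2=\mathbb E\|\beta\mathbf X(\theta-\bar\theta)\|^2.$$

### 3.1. Multiple Items and Transshipment

Suppose $C(q;d)=N(d-q)$, where $N$ is convex, positively homogeneous and positive away from zero. Sums of newsvendor costs have this form, and so does the cost after optimal transshipment at positive linear rates. Condition 1 holds with $\|v\|=N(v)\vee N(-v)$, $q_d=d$ and $\kappa=\sup_{v\ne0}N(-v)/N(v)$.

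### 3.2. Two-Stage Purchasing

Resources cost $c\in(0,\infty)^m$ in advance and $c_d\in[0,\Gamma c]$ once the scenario $d$ is known. The total purchase must lie in a nonempty closed convex set $K_d\subset\mathbb R^m_+$ that is preserved by increasing coordinates. Shmoys and Swamy (2006) and Charikar et al. (2005) proved relative guarantees for such problems without features. Put
$$C(q;d)=c^\top|q|+Q(q;d),\qquad Q(q;d)=\inf\{c_d^\top y:\ y\ge0,\ q+y\in K_d\}.$$
This is the true cost when $q\ge0$, and replacing $q$ by $q^+$ never increases it. Since $|Q(q;d)-Q(q';d)|\le\Gamma c^\top|q-q'|$, Condition 1 holds with $\|q\|=(1+\Gamma)c^\top|q|$, $q_d=0$ and $\kappa=1+2\Gamma$.

### 3.3. Past Demand as a Feature

Lagged demands make the observations dependent. For this case, fix $\lambda>0$, take $\mathcal V=\mathbb R^p$, and let
$$F_t(\theta)=\lambda(1+|\theta|_1)+\sum_{s\le t}C(\mathbf X_s\theta;d_s).$$
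The sequential algorithm (NV-CS) applies the centroid formulas to $F_{t-1}$ in period $t$.

## 4. Relative Bounds on the Out-of-Sample Cost

Throughout this section, Condition 1 holds, $k\ge2p$ and $c_0=1100$. We have not optimized the constants. All proofs are in Appendix A.

Call $F$ *admissible* if it is a positive, finite, convex and coercive function on a subspace $\mathcal V\subset\mathbb R^p$. We begin with the effect of one new observation.

**Proposition 2 (Relative stability of (NV-C)).** *Let $F$ be admissible on $\mathcal V$, let the rows of $\mathbf X$ lie in $\mathcal V$, and let $(\hat a,\hat q)$ be the decision computed from $F$ at $\mathbf X$. For any $d$, put $F_+(\theta)=F(\theta)+C(\mathbf X\theta;d)$. Let $\mathbb E_+$ denote expectation under (1) with $F_+$ in place of $F$, and let $\omega=\mathbb E_+[\beta\,C(\mathbf X\theta;d)]$. Then*
$$\hat a\,C(\hat q;d)\le\frac{\omega}{k-p}\min F_+\qquad\text{and}\qquad1-\hat a\le1056\,\kappa\,\omega. \tag{3}$$

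The number $\omega$ measures the new observation's share of the cost after refitting. It controls both the cost and the deferral probability of the decision made *before* $d$ was seen, however large $d$ is. The shares of all observations add up to at most $k$, which gives our central inequality.

**Theorem 1 (Leave-one-out inequality).** *Take any $N$ observations $(\mathbf X_i,d_i)$. Let $(\hat a_i,\hat q_i)$ be the decision of (NV-C) at $\mathbf X_i$ when it is trained on the other $N-1$. Then*
$$\sum_{i=1}^N\hat a_i\,C(\hat q_i;d_i)\le\frac{k}{k-p}\,\min_{\theta}\sum_{i=1}^NC(\mathbf X_i\theta;d_i),\qquad\sum_{i=1}^N(1-\hat a_i)\le c_0\kappa k.$$

So $O(\kappa p/\varepsilon)$ deferrals, whatever $N$ is, bring the leave-one-out cost within a factor $1+\varepsilon$ of the best in-sample cost.

**Theorem 2 (Generalization bound for (NV-C)).** *For every distribution and every $n$,*
$$\mathbb E[\hat a\,C(\hat q;D)]\le\frac{k}{k-p}\,R^*,\qquad\mathbb E[1-\hat a]\le\frac{c_0\kappa k}{n+1}.$$

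The next theorem shows that this tradeoff is optimal in all four parameters.

**Theorem 3 (Optimal sample size).** *Let $0\le\varepsilon\le1$ and $0<\eta\le1$.*

*(i) Run (NV-C) with $k=4p/(\eta+\varepsilon)$, and multiply $\hat a$ by $1-\eta/2$. This policy is $(\varepsilon,\eta)$-accurate whenever*
$$n\ge8c_0\,\frac{\kappa p}{\eta(\eta+\varepsilon)}.$$

*(ii) For the newsvendor cost with any $b,h>0$, and $\eta+\varepsilon\le1/16$, no policy is $(\varepsilon,\eta)$-accurate if*
$$n\le\frac1{8192}\,\frac{\kappa p}{\eta(\eta+\varepsilon)}.$$

Part (ii) also covers nonlinear policies, such as kernel methods. For fixed $\varepsilon$, $\eta$ and $\kappa$, a constant number of observations per feature is therefore both necessary and sufficient.

Definition 1 charges the benchmark for every period. A sample of size linear in $p$ still suffices if the benchmark is excused from the deferred periods as well.

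**Theorem 4 (Comparison on the same periods).** *Let $0<\varepsilon,\eta\le1$ and $n\ge27c_0\kappa p/(\eta\varepsilon^3)$. There is a policy that, for every distribution and every $\theta$ with $R(\theta)<\infty$, satisfies*
$$\mathbb E\big[\hat a\,\{C(\hat q;D)-C(\mathbf X\theta;D)\}\big]\le\varepsilon R(\theta),\qquad\mathbb E[1-\hat a]\le\eta.$$

If deferral is impossible, a default order can take its place.

**Corollary 1 (Ordering in every period).** *Consider the newsvendor cost with $D\ge0$, and let $0<\varepsilon\le1$. Run (NV-C) with $k=2p/\varepsilon$, and order zero whenever it defers. For every $M\ge0$, the expected cost is at most*
$$(1+\varepsilon)R^*+\frac{2c_0\kappa bM}{\varepsilon}\,\frac pn+b\,\mathbb E(D-M)^+.$$

This bound is finite whenever demand has a finite mean. If $D\le\bar D$, its additive part is at most $2c_0\alpha_n/\varepsilon$, where $\alpha_n=\bar D(b\vee h)^2p/((b\wedge h)n)$ is the stability parameter proposed by Rudin and Vahn (2015).

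Our last result uses no probability model.

**Theorem 5 (Arbitrary sequences).** *Run (NV-CS) with $k\ge2p+2$ on any sequence of $n$ observations. With $\mathbf e_j$ the $j$-th unit vector, put*
$$G=\min F_n,\qquad L=\lambda+\sum_{t\le n}\max_j\|\mathbf X_t\mathbf e_j\|,\qquad B=G\left[\frac{eG}\lambda\Big(\frac{kL}\lambda\Big)^p\right]^{1/(k-p-1)}.$$
*Then*
$$\sum_{t\le n}\hat a_t\,C(\hat q_t;d_t)\le\frac k{k-p}\,B,\qquad\sum_{t\le n}(1-\hat a_t)\le c_0\kappa k\ln(B/\lambda).$$

Suppose $G/\lambda$, $L/\lambda$ and $p/\varepsilon$ are polynomially bounded in $n$. Then $k$ of order $\varepsilon^{-1}p\ln n$ gives total cost at most $(1+\varepsilon)G$, with $O(\varepsilon^{-1}\kappa p\ln^2n)$ deferrals over the whole horizon.

## 5. Conclusion

The distribution-free relative guarantee of the classical newsvendor survives the introduction of features, even when their number is proportional to the sample size. Its price is a fraction of exceptional periods that can be recognized in advance, and Theorem 3 determines this fraction up to a constant.

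Several questions remain. Theorems 2–4 bound expectations over the history, and we have not proved high-probability versions. We do not claim that the exponent 3 in Theorem 4 is optimal. The numerical constants are also too conservative to serve as tuning advice.

## Appendix A: Proofs of the Results in Secs. 2 and 4

Linear images of log-concave vectors are log-concave. We use three further facts.

- **(L1)** A real log-concave variable $Y$ with standard deviation $s>0$ has density at most $1/s$ [Lovász and Vempala (2007), Lemma 5.5]. Hence $\mathbb E|Y|\ge s/4$.
- **(L2)** If $Y$ is real and log-concave with $\mathbb EY^2\le s^2$, then $\mathbb P(|Y|>ys)\le e^{1-y}$ for $y\ge1$ [ibid., Lemma 5.17]. Hence $\mathbb Ee^{|Y|/(2s)}\le2\sqrt e$.
- **(L3)** If $U$ is a seminorm of a log-concave vector and $\mathbb P(U\le s)\ge2/3$, then $\mathbb P(U>ys)\le2^{-(y+1)/2}$ for $y\ge1$ [Borell (1974), Lemma 3.1].

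Let $F$ be admissible and $r=\dim\mathcal V$. Put $u=\beta\theta$ and $\tilde F(u,\beta)=\beta F(u/\beta)$. The function $\tilde F$ is convex and positively homogeneous, and hence subadditive. Under (1), the vector $(u,\beta)$ has density
$$f(u,\beta)\propto\beta^{k-r-1}e^{-\tilde F(u,\beta)}.$$
This density is log-concave because $k\ge r+1$. All its moments are finite, since $\tilde F$ dominates a positive multiple of $\beta+|u|$.

**Lemma 1.** *For admissible $F$, the following hold under (1).*

*(a) $\mathbb E\tilde F=k$ and $F(\bar\theta)\le k/\mathbb E\beta$.*

*(b) $\mathbb E\beta\ge(k-p)/\min F$.*

*(c) $\mathbb E\beta^2\le3(\mathbb E\beta)^2$.*

*(d) If $W$ is a linear map of $(u,\beta)$ into $\mathbb R^m$ with $\mathbb EW=0$, then $\|W\|\le e\,(\mathbb E\|W\|)\,\tilde F$ everywhere on $\mathcal V\times(0,\infty)$.*

*Proof.* The marginal density of $\theta$ is proportional to $F^{-k}$. Given $\theta$, the variable $\beta$ is Gamma with shape $k$ and rate $F(\theta)$. Thus $\mathbb E\tilde F=k$, and Jensen's inequality gives $(\mathbb E\beta)F(\bar\theta)=\tilde F(\mathbb Eu,\mathbb E\beta)\le k$. This proves (a).

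For (b), let $\theta_*$ minimize $F$ and write $F_*=F(\theta_*)$. For $0<s<1$, a change of variables and convexity give
$$\int F^{-k}=s^r\int F\big(\theta_*+s(\theta-\theta_*)\big)^{-k}d\theta\ge s^r\int\big(sF+(1-s)F_*\big)^{-k}.$$
Dividing by the left side and applying Jensen's inequality, we get
$$s+(1-s)\,\mathbb E[F_*/F]\ge s^{r/k}.$$
Letting $s\uparrow1$ yields $\mathbb E[F_*/F]\ge1-r/k$. Since $\mathbb E\beta=k\,\mathbb E[1/F]$, part (b) follows.

For (c), part (b) and $k\ge2p\ge2$ give
$$\mathbb E\beta^2=k(k+1)\,\mathbb EF^{-2}\le\frac{k+1}{F_*}\,\mathbb E\beta\le\frac{k+1}{k-p}(\mathbb E\beta)^2\le3(\mathbb E\beta)^2.$$

For (d), by homogeneity it is enough to consider a point $v$ with $\tilde F(v)=1$. Subadditivity and $k-r-1\ge0$ give $f(y+v)\ge f(y)/e$ for all $y\in\mathcal V\times(0,\infty)$. Therefore
$$\mathbb E\|W\|\ge\int\|W(y+v)\|f(y+v)\,dy\ge e^{-1}\mathbb E\|W+W(v)\|\ge e^{-1}\|W(v)\|.\qquad\square$$

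**Lemma 2.** *Let $F(\theta)=\sum_iC(\mathbf X_i\theta;d_i)$ on the span $\mathcal V$ of the rows of the $\mathbf X_i$. Then $F+\lambda$ is admissible for $\lambda>0$, and the decision computed from it converges as $\lambda\downarrow0$. If $\min F>0$, the limit is the decision computed from $F$.*

*Proof.* The function $\theta\mapsto\sum_i\|\mathbf X_i\theta\|$ is a norm on $\mathcal V$, so (2) makes $F$ coercive. If $\min F>0$, dominated convergence proves the claim.

Suppose $F(\theta_0)=0$. By (2), $\mathbf X_i\theta_0=q_{d_i}$ for all $i$, and $F(\theta_0+v)\ge\kappa^{-1}\sum_i\|\mathbf X_iv\|$. Substitute $u'=u-\beta\theta_0$ and $\beta'=\lambda\beta$. The density becomes proportional to
$$(\beta')^{k-r-1}\exp\Big\{-\beta'-\frac{\beta'}\lambda F\Big(\theta_0+\frac{\lambda u'}{\beta'}\Big)\Big\}.$$
The difference quotient in the exponent converges to a directional derivative of $F$, and it is at least $\kappa^{-1}\sum_i\|\mathbf X_iu'\|$. By dominated convergence, the law of $(u',\beta')$ converges together with all its moments. Finally,
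$$\bar\theta=\theta_0+\lambda\,\frac{\mathbb Eu'}{\mathbb E\beta'},\qquad\beta(\theta-\bar\theta)=u'-\beta'\,\frac{\mathbb Eu'}{\mathbb E\beta'},$$
so both $\bar\theta$ and $\sigma$ converge. $\square$

*Proof.* (Of Proposition 2) Write
$$\rho=\beta C(\mathbf X\theta;d),\qquad W=\mathbf Xu-\beta\hat q,\qquad c=C(\hat q;d),\qquad t=c\,\mathbb E\beta,\qquad t_+=c\,\mathbb E_+\beta.$$
Then $\mathbb EW=0$, $\mathbb E\|W\|^2=\sigma^2$ and $\omega=\mathbb E_+\rho$. The two measures are related by $\mathbb E_+g=\mathbb E[ge^{-\rho}]/\zeta$, where $\zeta=\mathbb Ee^{-\rho}\le1$.

*The cost inequality.* By Lemma 1(b) applied to $F_+$, it suffices to prove
$$\omega\ge(1-24\sigma)\,t_+. \tag{4}$$
If $\sigma\ge1/24$ this is trivial, and if $\sigma=0$ then $\rho=c\beta$. So assume $0<\sigma<1/24$.

Let $\xi$ be a subgradient of $C(\cdot;d)$ at $\hat q$, and put $w=\xi^\top W$. Convexity and the Lipschitz property give $|w|\le\|W\|$ and
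$$c\beta+w\le\rho\le c\beta+\|W\|. \tag{5}$$
By Jensen's inequality and Lemma 1(c),
$$\zeta\ge e^{-t-\sigma},\qquad(\mathbb E\rho^2)^{1/2}\le2t+\sigma. \tag{6}$$

*Case 1: $t\le\sigma$.* The variable $c\beta+w$ is log-concave with mean $t\ge0$. Call its standard deviation $s$, and let $Y=(c\beta+w)^+\le\rho$. Then $\mathbb EY\ge t$. By (L1),
$$\mathbb EY=\tfrac12\big(\mathbb E|c\beta+w|+t\big)\ge s/8+t/2,$$
so $(\mathbb EY^2)^{1/2}\le s+t\le8\,\mathbb EY$. The Cauchy–Schwarz inequality and (6) now give
$$\zeta\omega=\mathbb E[\rho e^{-\rho}]\ge\mathbb E[Y(1-\rho)]\ge(1-24\sigma)\,\mathbb EY\ge(1-24\sigma)\,t.$$
Since $t\ge c\,\mathbb E[\beta e^{-\rho}]=\zeta t_+$, inequality (4) follows.

*Case 2: $t>\sigma$.* By (5), $\omega\ge t_+-|\mathbb E_+w|$. We first show that $|\mathbb E_+w|\le7\sigma t$. If $t\le1/2$, then $\mathbb Ew=0$ and (6) give
$$|\mathbb E_+w|=\frac{|\mathbb E[w(e^{-\rho}-1)]|}{\zeta}\le\frac{\mathbb E[|w|\rho]}\zeta\le3e^{13/24}\sigma t\le7\sigma t.$$
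If $t>1/2$, then Jensen's inequality, (L2) and (6) give
$$\mathbb E_+|w|\le2\sigma\ln\mathbb E_+e^{|w|/(2\sigma)}\le2\sigma\big(\ln(2\sqrt e)+t+\sigma\big)\le7\sigma t.$$

Very large costs need a second bound. By Lemma 1(d), and Lemma 1(a) for $F_+$,
$$\mathbb E_+|w|\le e\sigma\,\mathbb E_+\tilde F\le e\sigma\,\mathbb E_+\tilde F_+=e\sigma k.$$
Lemma 1(a) also gives $\min F_+\le F(\bar\theta)+c\le(k+t)/\mathbb E\beta$. By Lemma 1(b) and $k-p\ge k/2$, it follows that $t_+\ge kt/(2(k+t))$. Hence
$$\frac{|\mathbb E_+w|}{t_+}\le\frac{2|\mathbb E_+w|}t+\frac{2|\mathbb E_+w|}k\le(14+2e)\sigma\le24\sigma,$$
which proves (4).

*The deferral inequality.* Let $V=\mathbf Xu-\beta q_d$ and $U=\|V\|+|\beta|\,C(q_d;d)$. Then $U$ is a seminorm of $(u,\beta)$, and Condition 1 gives $\rho\le U\le\kappa\rho$. Put $v=\mathbb E_+U\le\kappa\omega$. We show that $1-\hat a\le1056v$, which is trivial if $v>1/1000$.

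Since $W=V-\beta\,\mathbb EV/\mathbb E\beta$, Lemma 1(c) gives
$$\sigma\le(1+\sqrt3)\,(\mathbb EU^2)^{1/2}. \tag{7}$$
This settles the case $v=0$. Suppose $0<v\le1/1000$. Markov's inequality gives $\mathbb P_+(U\le3v)\ge2/3$. By (L3), for all $s\ge0$,
$$e^s\,\mathbb P_+(U>s)\le\sqrt2\,e^s\,2^{-s/(6v)}\le\sqrt2\,e^{-s/(9v)}.$$
(For $s<3v$, the first inequality only uses that a probability is at most one.) Therefore
$$\mathbb EU^2=\zeta\,\mathbb E_+[U^2e^\rho]\le\mathbb E_+[U^2e^U]\le\sqrt2\int_0^\infty(2s+s^2)e^{-s/(9v)}ds\le(16v)^2.$$
By (7), $\sigma\le44v$, and so $1-\hat a\le24\sigma\le1056v$. $\square$

*Proof.* (Of Theorem 1) Let $\mathcal V$ be the span of all rows of $\mathbf X_1,\dots,\mathbf X_N$. Call $i$ *essential* if deleting observation $i$ reduces this span. Any basis chosen from the rows contains a row of each essential observation, so there are at most $p$ of them. Each has $\hat a_i=0$.

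First add $\lambda>0$ to every objective. For each nonessential $i$, Proposition 2 applies on $\mathcal V$ with the same function
$$F_+(\theta)=\lambda+\sum_{j=1}^NC(\mathbf X_j\theta;d_j).$$
By Lemma 1(a), the shares satisfy $\sum_i\omega_i\le\mathbb E_+[\beta F_+(\theta)]=k$. Summing (3), the total cost is at most $k\min F_+/(k-p)$. The total deferral is at most $p+1056\kappa k\le c_0\kappa k$. Now let $\lambda\downarrow0$ and use Lemma 2. $\square$

*Proof.* (Of Theorem 2) Apply Theorem 1 to the history together with the next period. The algorithm ignores the order of its data, so the $n+1$ terms in each sum on the left have equal expectations. The expected minimum on the right is at most $(n+1)R^*$. $\square$

*Proof.* (Of Theorem 3) (i) By Theorem 2, the cost ratio is at most
$$\frac{1-\eta/2}{1-(\eta+\varepsilon)/4}\le1+\varepsilon.$$
The deferral probability is at most $\eta/2+c_0\kappa k/(n+1)\le\eta$.

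(ii) Rescale so that $b+h=1$, and suppose $h=\alpha\le1/2$, so that $1/\alpha=1+\kappa$. If instead $h>b$, replace $D$ by $1-D$ and $q$ by $1-q$ on the categories below. Put
$$\mu=\frac\eta{\eta+\varepsilon},\qquad\gamma=8(\eta+\varepsilon)\le\tfrac12.$$
Let $\mathbf x=\mathbf e_j$ with probability $\mu/p$ for each $j$, and otherwise let $(\mathbf x,D)=(0,0)$. Draw independent uniform signs $s_1,\dots,s_p$. Given $\mathbf x=\mathbf e_j$, demand is Bernoulli with mean $\alpha(1+s_j\gamma)$.

We may assume that orders lie in $[0,1]$. An order $q$ in category $j$ then has expected cost
$$\alpha\big[1-\alpha+s_j\gamma(1-\alpha-q)\big]. \tag{8}$$
A linear rule can optimize each category separately. So the average of $R^*$ over the signs is $\mu\alpha(1-\alpha-\gamma/2)$.

Fix the signs other than $s_j$. The Kullback–Leibler divergence of the law of $S_n$ under $s_j=-1$ from its law under $s_j=1$ is at most
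$$\frac{n\mu}p\cdot\frac{(2\alpha\gamma)^2}{\alpha/4}=\frac{16\alpha\gamma^2n\mu}p\le\frac18,$$
by the assumed bound on $n$. By Pinsker's inequality, their total variation distance is at most $1/4$. This persists after averaging over the other signs, so $\mathbb E\big|\mathbb E[s_j\mid S_n]\big|\le1/4$.

An $(\varepsilon,\eta)$-accurate policy commits on a part of the categories of total probability at least $\mu-\eta$. By (8) and $|1-\alpha-q|\le1$, its cost averaged over the signs is at least $\alpha[(1-\alpha)(\mu-\eta)-\mu\gamma/4]$. Accuracy therefore requires
$$(1-\alpha)(1-\eta/\mu)-\gamma/4\le(1+\varepsilon)(1-\alpha-\gamma/2).$$
This implies $\gamma/4\le(1-\alpha)(\varepsilon+\eta/\mu)<2(\eta+\varepsilon)=\gamma/4$, a contradiction. $\square$

*Proof.* (Of Theorem 4) Let $J=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $k=3p/\varepsilon$, so that $k/(k-p)\le1+\varepsilon/2$. Form $J$ disjoint blocks of $\lfloor n/J\rfloor$ observations. Attach independent uniform variables $T_1,\dots,T_J\in[0,1]$ to every observation and to the next period.

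Let $B_0$ be the whole space of augmented features. For $j=1,\dots,J$, train (NV-C) on the members of block $j$ that lie in $B_{j-1}$, obtaining $(\hat a_j,\hat q_j)$. Then set
$$B_j=B_{j-1}\cap\{T_j\le\hat a_j(\mathbf X)\}.$$
The policy draws $j$ uniformly, orders by $\hat q_j$, and commits on $B_j$.

Put $r_j=\mathbb E[C(\mathbf X\theta;D)\,\mathbb I(B_j)]$. Given the earlier blocks, block $j$ and the next period are independent and identically distributed. Apply Theorem 1 to those among them that lie in $B_{j-1}$, and take expectations as in Theorem 2. This gives
$$\mathbb E[C(\hat q_j;D)\,\mathbb I(B_j)]\le(1+\varepsilon/2)\,r_{j-1},\qquad\mathbb P(B_{j-1}\setminus B_j)\le c_0\kappa kJ/n.$$
Subtract $r_j$ from the first inequality and average over $j$. The excess cost is at most
$$\frac\varepsilon2\,r_0+\frac{r_0-r_J}J\le\varepsilon R(\theta).$$
The deferral probability is at most $c_0\kappa kJ^2/n\le\eta$. $\square$

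*Proof.* (Of Corollary 1) We have $k/(k-p)\le1+\varepsilon$. The default orders cost
$$b\,\mathbb E[(1-\hat a)D]\le bM\,\mathbb E[1-\hat a]+b\,\mathbb E(D-M)^+.$$
Now apply Theorem 2. $\square$

*Proof.* (Of Theorem 5) Let $\ell=k-p-1$, and let $v_p$ be the volume of the unit $\ell_1$ ball. Define
$$Z_t=\int F_t^{-k},\qquad A=\int F_0^{-(p+1)}=v_p\lambda^{-(p+1)},\qquad\Phi_t=(A/Z_t)^{1/\ell}.$$
Since $F_t^{-k}\le(\min F_t)^{-\ell}F_0^{-(p+1)}$, we have $\Phi_t\ge\min F_t\ge\lambda$.

Let $\mathbb E_t$ refer to (1) for $F_t$. The share of observation $t$ is $\omega_t=k\,\mathbb E_t[1-F_{t-1}/F_t]$. By Jensen's inequality,
$$Z_{t-1}/Z_t=\mathbb E_t\big[(F_{t-1}/F_t)^{-k}\big]\ge(1-\omega_t/k)^{-k}.$$
As $k\ge\ell$, it follows that $\Phi_{t-1}/\Phi_t\le1-\omega_t/k$. Proposition 2 now yields
$$\hat a_t\,C(\hat q_t;d_t)\le\frac k{k-p}(\Phi_t-\Phi_{t-1}),\qquad1-\hat a_t\le c_0\kappa k\ln(\Phi_t/\Phi_{t-1}).$$
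Both bounds telescope, so it remains to show that $\Phi_n\le B$.

The function $F_n$ is $L$-Lipschitz for the $\ell_1$ norm. On the ball of radius $G/(kL)$ around its minimizer, it is at most $(1+1/k)G$. Hence $Z_n\ge e^{-1}v_p(kL)^{-p}G^{p-k}$, which gives $\Phi_n\le B$. $\square$

*Proof.* (Of Proposition 1) Let $\mathbf x=\mathbf e_j$ with probability $1/(n+1)$ for each $j$, and let $\mathbf x=0$ otherwise. Under $P_0$, let $D=0$. Under $P_j$, let $D$ be the $j$-th coordinate of $\mathbf x$. In each case $R^*=0$, so the committed cost must vanish almost surely.

When $\mathbf e_j$ is absent from the history, the data have the same law under $P_0$ and $P_j$. No order is exact at $\mathbf e_j$ under both, so the policy must defer there. Its deferral probability under $P_0$ is therefore at least
$$\frac p{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac p{e(n+1)}.\qquad\square$$

## Appendix B: Why the Linear Program Is Not Enough

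Both examples take $b=h=1$.

### B.1. Uniform Stability

Use only an intercept, with $n/2$ demands equal to 0 and $n/2$ equal to 1. Deleting a zero makes the LP order 1, and deleting a one makes it order 0. One of these orders differs from the full-sample order by at least $1/2$, and so does its cost at $d=0$. The uniform stability parameter is therefore at least $1/2$ for every even $n$. Proposition 2 of Rudin and Vahn (2015) asserts the value $1/n$ in this case.

### B.2. The Leave-One-Out Inequality

Let $p,g\ge2$. Take $g$ copies of $(\mathbf e_j,0)$ for each $j$, and $2g$ copies of $((1,\dots,1),1)$. The objective is
$$g|\theta|_1+2g\,\Big|1-\sum_j\theta_j\Big|,$$
and its minimum is $g$. After one copy of $(\mathbf e_j,0)$ is deleted, the unique minimizer is $\mathbf e_j$, which costs 1 on the deleted observation.

The leave-one-out cost of the LP is thus at least $p$ times the optimum. To bring the ratio down to 2, it would have to defer on a fraction at least $(p-2)/(p+2)$ of the observations, however large $g$ is. By Theorem 1, the centroid algorithm needs only $O(p)$ deferrals in total.
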